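\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\dq}{\dot{\mathbf{q}}}
\newcommand{\ddq}{\ddot{\mathbf{q}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\dth}{\dot{\boldsymbol{\theta}}}
\newcommand{\tth}{\tilde{\boldsymbol{\theta}}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\dU}{\delta_{\mathcal{U}}}
\newcommand{\dF}{\delta_{\mathcal{F}}}
\newcommand{\fin}{\hfill$\triangleleft$}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

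\begin{document}

\title{An Elementary Proof of Finite-Time Stability\\ for Delay-Free Energy-Shaping Teleoperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives one short proof of the stability theorem for the four delay-free teleoperation controllers of Torres, Aldana, Nu\~no and Cruz-Zavala. The setting is theirs: fully actuated robots with uniform inertia and Coriolis bounds, exact gravity compensation, any positive gains, and weights $2r_2>r_1>r_2>0$. Errors and velocities are bounded under passive external forces, and their zero value is globally finite-time stable in free motion. We average three identities to show that a unit of energy halves in a fixed time, then rescale and sum a geometric series. No invariance principle, homogeneous approximation or strict Lyapunov function is needed. We also correct the exponents in the accompanying condition for avoiding actuator saturation.
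\end{abstract}

\section{Introduction}

In bilateral teleoperation, two robots are coupled by feedback so that each follows the other. A virtual spring between them, with damping on each side, is enough to synchronize their positions asymptotically \cite{Nuno2008}. Suitable fractional powers in such proportional-plus-damping (P+d) laws give finite-time (FT) convergence. Designs of this type exist for the regulation and the consensus of Euler-Lagrange (EL) systems, even without velocity measurements \cite{Cruz2017,Cruz2019}.

Torres, Aldana, Nu\~no and Cruz-Zavala \cite{Torres2026} propose four such controllers for teleoperation: a state-feedback law, an output-feedback law, and a bounded version of each. Their Propositions 1--4 assert boundedness under passive external forces and global FT stability in free motion. Theirs is the only proof of this theorem that we know. It applies LaSalle's principle to the closed loop, then shows that a system with frozen inertia is asymptotically stable, and checks that the difference between the two vanishes under dilation. The conclusion is drawn from the homogeneous approximation theorem \cite{Bacciotti2005}, which rests on a converse Lyapunov theorem. Three controllers are treated in turn, and the proof for the fourth is omitted.

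The other established route to FT stability is a strict Lyapunov function, as in the regulation results \cite{Cruz2018,Cruz2026}. The shortest version we know is due to Shi \cite[Theorems 3.2 and 3.3]{Shi2026}, who adds a small position-momentum product to a power of the energy. One must select the power and the coefficient, prove positivity, absorb the indefinite terms by Young's inequality, and integrate a differential inequality. Those two theorems assume constant inertia, an isolated minimum and damping on the velocity, so they do not cover the present problem.

In this paper we show that the energy needs no modification. The invariance argument of \cite{Torres2026} says that zero dissipation forces zero velocity, which forces zero position error. We follow the same chain with ``zero'' replaced by ``small on average''. The resulting estimate depends only on a few bounds, and these survive when a solution of small energy is magnified to unit energy. The benefits are:
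\begin{enumerate}
\item One computation covers all four controllers, with no separate local and global stages.
\item Apart from existence and continuation of solutions, only calculus and Jensen's inequality are used.
\item Each estimate feeds the next, so no terms have to be balanced or absorbed.
\item The settling-time bound is uniform in the absolute position of the robots.
\end{enumerate}

The individual devices are known. The two products that we differentiate are versions of familiar cross terms in Lyapunov functions for robots \cite{Ortega1995,Cruz2026,Shi2026}. Integrating such identities and using the monotonicity of the energy is the multiplier method for damped wave equations \cite{Komornik1994}. The passage from one contraction to FT convergence by dilation comes from the theory of homogeneous systems and inclusions \cite{Bhat2005,Levant2005}. Our contribution is to combine them so that they apply directly to the closed loops of \cite{Torres2026}, which are not homogeneous.

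Section II fixes the notation, and Section III recalls the model and the controllers. Section IV contains the proof. Remarks and a conclusion follow in Sections V and VI.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The index $i\in\{l,r\}$ labels the local and the remote robot. Dropping it stacks the two vectors, as in $\q={\rm col}\{\q_l,\q_r\}$. For $p>0$ and $\delta\in(0,\infty]$, set
$$
\sigma^p_\delta(x):=\min\{|x|,\delta\}^p\,{\rm sign}(x).
$$
In the notation of \cite{Torres2026}, this is ${\rm sat}_\delta(\lceil x\rfloor^p)$ if $\delta<\infty$ and $\lceil x\rfloor^p$ if $\delta=\infty$. It acts on vectors entry by entry, and it is the gradient of
$$
S^p_\delta(\x):=\sum_k\int_0^{x_k}\sigma^p_\delta(\xi)\,d\xi .
$$
The following facts are immediate from the definitions.

\textit{Property (\textbf{P1}):} $S^p_\delta$ is positive definite, radially unbounded and nondecreasing in $\delta$. Since $\sigma^p_\delta$ is nondecreasing, $S^p_\delta(\x)\le\x^\top\sigma^p_\delta(\x)$. For $\lambda>0$,
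\begin{equation}\label{scale}
\sigma^p_\delta(\lambda\x)=\lambda^p\sigma^p_{\delta/\lambda}(\x),\quad
S^p_\delta(\lambda\x)=\lambda^{1+p}S^p_{\delta/\lambda}(\x).
\end{equation}
\fin

The robots may stop at any common position. We therefore state the FT stability notion of \cite{Bhat2000} for an error vector $\x$, which is a function of the state. Uniqueness of solutions is not assumed, and all statements concern every maximal solution.

\textit{Definition 1:} $\x=\zero$ is globally finite-time stable (FTS) if solutions exist for all $t\ge0$ and:
\begin{enumerate}
\item[(i)] for every $\eta>0$ there is $\mu>0$ such that $\|\x(0)\|<\mu$ implies $\|\x(t)\|<\eta$ for all $t\ge0$;
\item[(ii)] for every $\mu>0$ there is $T<\infty$ such that $\|\x(0)\|<\mu$ implies $\x(t)=\zero$ for all $t\ge T$. \fin
\end{enumerate}

\section{System Dynamics and Controllers}

The robots obey the EL equations
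\begin{equation}\label{model}
\bM_i(\q_i)\ddq_i+\bC_i(\q_i,\dq_i)\dq_i+\nabla\calU_i(\q_i)=\btau_i+\f_i ,
\end{equation}
with $\q_i\in\rea^n$. The symmetric inertia matrix $\bM_i$ and the potential $\calU_i$ are continuously differentiable, and $\bC_i$ is built from the Christoffel symbols of $\bM_i$. The control is $\btau_i$, and the external force $\f_i$ is a locally integrable function of time. The hypotheses are those of \cite{Torres2026}.

\textit{Assumption (\textbf{A1}):} There are constants $\kappa_i>0$ such that $\int_0^t\dq_i^\top\f_i\le\kappa_i$ for every $t$ along the solution. \fin

\textit{Assumption (\textbf{A2}):} There are $m_1,m_2>0$ such that $m_1\mathbf{I}\le\bM_i(\q_i)\le m_2\mathbf{I}$ for every $\q_i$. \fin

As in \cite{Torres2026}, the next two properties are part of the model.

\textit{Property (\textbf{P2}):} $\dot\bM_i=\bC_i+\bC_i^\top$. \fin

\textit{Property (\textbf{P3}):} For some $L>0$, $\|\bC_i(\q_i,\x)\x\|\le L\|\x\|^2$ for all $\q_i$ and $\x$. \fin

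The Christoffel form $\Gamma(\x,\y):=\bC_i(\q_i,\x)\y$ is symmetric and bilinear, so $4\Gamma(\x,\y)=\Gamma(\x+\y,\x+\y)-\Gamma(\x-\y,\x-\y)$. For unit vectors, \textbf{P3} bounds the norm of the right side by $4L$. Thus
\begin{equation}\label{cor}
\|\bC_i(\q_i,\dq_i)\|\le L\|\dq_i\|.
\end{equation}

Choose weights
\begin{equation}\label{weights}
2r_2>r_1>r_2>0,
\end{equation}
and define
$$
a:=\frac{2r_2-r_1}{r_1},\qquad b:=\frac{2r_2-r_1}{r_2},\qquad \rho:=\frac{r_2}{r_1}.
$$
These exponents lie in $(0,1)$, and $a$ is the smallest. In \cite{Torres2026}, $a$ and $b$ are called $p_{\mathcal U}$ and $p_{\mathcal F}$.

Let $\e:=\q_l-\q_r$ be the position error and $\bphi:=K_s\sigma^a_{\dU}(\e)$ the spring force. The four controllers have the form
\begin{equation}\label{torque}
\btau_l=-\bphi+\bu_l+\nabla\calU_l,\qquad \btau_r=\bphi+\bu_r+\nabla\calU_r .
\end{equation}
For \emph{state feedback},
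\begin{equation}\label{SF}
\bu_i=-D_{si}\,\sigma^b_{\dF}(\dq_i).
\end{equation}
For \emph{output feedback}, the controller has a state $\bth_i\in\rea^n$ and, with $\tth_i:=\bth_i-\q_i$,
\begin{equation}\label{OF}
\bu_i=K_{ci}\,\sigma^a_{\dF}(\tth_i),\quad
\dth_i=-\Big(\frac{K_{ci}}{D_{ci}}\Big)^{1/b}\sigma^\rho_{\dF}(\tth_i).
\end{equation}
All gains are positive. With $\dU=\dF=\infty$, the laws \eqref{SF} and \eqref{OF} give the controllers \textbf{C1} and \textbf{C2} of \cite{Torres2026}. With finite thresholds they give \textbf{C3} and \textbf{C4}. In every case the closed loop is
\begin{equation}\label{CL}
\begin{aligned}
\bM_l\ddq_l+\bC_l\dq_l&=-\bphi+\bu_l+\f_l,\\
\bM_r\ddq_r+\bC_r\dq_r&=\phantom{-}\bphi+\bu_r+\f_r .
\end{aligned}
\end{equation}

To treat both laws together, \emph{we set $\bth:=\q$, hence $\tth=\zero$, in the state-feedback case}. The energy is
$$
\calH:=\frac12\sum_i\dq_i^\top\bM_i\dq_i+K_sS^a_{\dU}(\e)+\sum_iK_{ci}S^a_{\dF}(\tth_i),
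$$
where the last sum is zero for state feedback. By \textbf{P2} and \eqref{CL}, the three terms have derivatives $\dq^\top(\bu+\f)-\dot\e^\top\bphi$, $\dot\e^\top\bphi$ and $\bu^\top(\dth-\dq)$. Therefore
\begin{equation}\label{balance}
\dot\calH=\bu^\top\dth+\dq^\top\f=-\sum_{k=1}^{2n}|u_k|\,|\dot\theta_k|+\dq^\top\f ,
\end{equation}
because the entries $u_k$ and $\dot\theta_k$ have opposite signs under either law.

\section{Proving Global Finite-Time Convergence}

We first prove stability for the four controllers, and then bound the torques of \textbf{C3} and \textbf{C4}.

\subsection{State-Feedback and Output-Feedback Control}

The next statement contains Conclusions A and B of \cite[Propositions 1--4]{Torres2026}.

\begin{prop}\label{main}
Let system \eqref{model} satisfy \textbf{A1}, \textbf{A2}, \textbf{P2} and \textbf{P3}. Apply any of \textbf{C1}--\textbf{C4}, with positive gains and thresholds and with weights as in \eqref{weights}. Put $\x:={\rm col}\{\e,\dq,\tth\}$. Then:
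\begin{enumerate}
\item[A.] Every solution exists for all $t\ge0$, and $\x$ is bounded.
\item[B.] If $\f=\zero$, then $\x=\zero$ is globally FTS. \fin
\end{enumerate}
\end{prop}

{\bf Proof of Conclusion A.} By \textbf{A2} and \textbf{P1}, $\calH$ lies between two continuous, positive definite, radially unbounded functions of $\x$ alone. By \eqref{balance} and \textbf{A1}, $\calH(t)\le\calH(0)+\kappa_l+\kappa_r$, so $\x$ is bounded. Then $\q$ and $\bth=\q+\tth$ grow at most linearly, and the solution cannot escape in finite time. \hfill$\square$

For Conclusion B we begin with solutions of unit energy.

\begin{lem}\label{unit}
Fix $n$, the gains, the weights, $m_1$, $m_2$ and a number $B\ge1$. There is $N\ge1$, depending only on these data, with the following property. For every closed loop \eqref{CL} with $\f=\zero$, $L\le B$ and $\dU,\dF\ge1/B$,
$$
\calH(0)=1\quad\Longrightarrow\quad\calH(N)\le1/2 .
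$$
\fin
\end{lem}

{\bf Proof.} Write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on the fixed data. By \eqref{balance}, $\calH$ is nonincreasing. Since $\calH\le1$ and $S^a_\delta\ge S^a_{1/B}$ for $\delta\ge1/B$, the norms of $\e$, $\dq$ and $\tth$ are $\lesssim1$. By \eqref{cor} and \eqref{SF}--\eqref{CL}, so are those of $\bC_i$, $\bphi$, $\bu$, $\dth$ and $\ddq$.

For $N\ge1$, let $\langle\cdot\rangle$ denote the mean over $[0,N]$. We use three times the fact that
\begin{equation}\label{mean}
|w|\lesssim1\quad\Longrightarrow\quad
|\langle\dot w\rangle|=\frac{|w(N)-w(0)|}{N}\lesssim\frac1N .
\end{equation}

\emph{1) The damping signals are small on average.} Let $\y:=\dq$ for state feedback and $\y:=\tth$ for output feedback. As $|y_k|\lesssim1$, we have
$$
|y_k|\lesssim\min\{|y_k|,\delta\}^p\lesssim|y_k|^a
$$
for $a\le p\le1$ and $1/B\le\delta\le\infty$. Both $|u_k|$ and $|\dot\theta_k|$ are fixed positive multiples of such a middle term. With \eqref{balance}, this gives
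$$
\|\y\|^2\lesssim-\dot\calH,\qquad d:=\|\bu\|+\|\dth\|+\|\tth\|\lesssim\|\y\|^a .
$$
Jensen's inequality and \eqref{mean} now yield
$$
\langle d\rangle\lesssim\big\langle\|\y\|^2\big\rangle^{a/2}\lesssim N^{-a/2}.
$$

\emph{2) The velocities are small on average.} Since $\tth=\bth-\q$, the product rule gives
$$
\|\dq\|^2=\dth^\top\dq+\tth^\top\ddq-\frac{d}{dt}\big(\tth^\top\dq\big).
$$
The first two terms on the right are $\lesssim d$. By Step 1 and \eqref{mean}, $\langle\|\dq\|^2\rangle\lesssim N^{-a/2}$.

\emph{3) The spring energy is small on average.} By \textbf{P2} and \eqref{CL}, $\frac{d}{dt}(\bM_l\dq_l)=\bC_l^\top\dq_l-\bphi+\bu_l$. Hence
$$
\e^\top\bphi=\e^\top\bu_l+\dq_l^\top(\bM_l\dot\e+\bC_l\e)-\frac{d}{dt}\big(\e^\top\bM_l\dq_l\big).
$$
The first term on the right is $\lesssim d$, and the second is $\lesssim\|\dq\|^2$ by \eqref{cor}. By Steps 1 and 2 and \eqref{mean}, $\langle\e^\top\bphi\rangle\lesssim N^{-a/2}$.

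Finally, \textbf{P1} gives $\calH\le\frac{m_2}{2}\|\dq\|^2+\e^\top\bphi+\tth^\top\bu$, and $\tth^\top\bu\lesssim d$. Since $\calH$ is nonincreasing,
$$
\calH(N)\le\langle\calH\rangle\lesssim N^{-a/2}.
$$
Any sufficiently large $N$ has the required property. \hfill$\square$

{\bf Proof of Conclusion B.} The energy is nonincreasing, so its two-sided bound in the proof of Conclusion A gives item (i) of Definition 1. For item (ii), fix $R>0$ and consider any solution with $\calH(0)\le R$.

Take a time $t$ with $\calH(t)>0$, define $\epsilon$ by $\calH(t)=\epsilon^{2r_2}$, and magnify the solution:
$$
(\hat\q,\hat\bth)(s):=\epsilon^{-r_1}(\q,\bth)\big(t+\epsilon^{r_1-r_2}s\big).
$$
This divides positions by $\epsilon^{r_1}$, velocities by $\epsilon^{r_2}$ and accelerations by $\epsilon^{2r_2-r_1}$. Divide \eqref{CL} by $\epsilon^{2r_2-r_1}$ and the differential equation in \eqref{OF} by $\epsilon^{r_2}$, and use \eqref{scale} with
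$$
ar_1=br_2=2r_2-r_1,\quad \rho r_1=r_2,\quad (1+a)r_1=2r_2 .
$$
We find that $(\hat\q,\hat\bth)$ is an exact solution of a closed loop of the same form and with the same gains, in which:
\begin{itemize}
\item the inertia is $\bM_i(\epsilon^{r_1}\,\cdot\,)$, so $m_1$ and $m_2$ are unchanged;
\item the Coriolis matrix is $\epsilon^{r_1}\bC_i(\epsilon^{r_1}\,\cdot\,,\,\cdot\,)$, so $L$ becomes $\epsilon^{r_1}L$;
\item thresholds on positions are divided by $\epsilon^{r_1}$, and thresholds on velocities by $\epsilon^{r_2}$;
\item the energy is $\epsilon^{-2r_2}\calH$, which equals $1$ at $s=0$.
\end{itemize}
Because $\epsilon^{2r_2}\le R$, a single $B$ serves for all these systems. Lemma~\ref{unit} thus provides $N$, independent of $t$ and of the solution, such that
\begin{equation}\label{halve}
\calH\big(t+N\calH(t)^\gamma\big)\le\tfrac12\calH(t),\qquad\gamma:=\frac{r_1-r_2}{2r_2}>0 .
\end{equation}
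This also holds, trivially, when $\calH(t)=0$.

Set $t_0:=0$ and $t_{j+1}:=t_j+N\calH(t_j)^\gamma$. Then $\calH(t_j)\le2^{-j}\calH(0)$, so every $t_j$ is at most
\begin{equation}\label{settle}
T:=\frac{N\,\calH(0)^\gamma}{1-2^{-\gamma}} .
\end{equation}
For $t\ge T$ we get $\calH(t)\le2^{-j}\calH(0)$ for all $j$, and therefore $\x(t)=\zero$. A bound on $\|\x(0)\|$ gives a bound $R$ on $\calH(0)$, and hence a bound on $T$. This proves item (ii). \hfill$\square$

\subsection{Bounded Controllers}

It remains to compare the torques with the actuator limits, under the corresponding hypotheses of \cite{Torres2026}.

\textit{Assumption (\textbf{A3}):} The $k$th entry of $\nabla\calU_i$ is bounded in absolute value by $g_{ik}$, and the corresponding actuator has limit $\bar\tau_{ik}>g_{ik}$. \fin

\begin{prop}\label{sat}
Suppose that \textbf{A3} holds and that, for all $i$ and $k$,
\begin{equation}\label{satcond}
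\begin{aligned}
K_s\dU^{a}+D_{si}\dF^{b}&<\bar\tau_{ik}-g_{ik}\quad\text{for \textbf{C3}},\\
K_s\dU^{a}+K_{ci}\dF^{a}&<\bar\tau_{ik}-g_{ik}\quad\text{for \textbf{C4}}.
\end{aligned}
\end{equation}
Then $|\tau_{ik}|<\bar\tau_{ik}$ at all times. \fin
\end{prop}

{\bf Proof.} Apply $|\sigma^p_\delta|\le\delta^p$ and the triangle inequality to \eqref{torque}. \hfill$\square$

\section{Additional Remarks}

{\it Remark 1}. In \cite[Propositions 3 and 4]{Torres2026}, condition \eqref{satcond} is printed without the exponents. That version implies \eqref{satcond} when $\dU,\dF\ge1$, but it is not sufficient in general. Take $n=1$, unit masses and gains, no gravity, $(r_1,r_2)=(3,2)$, $\dU=\dF=g_{i1}=1/8$ and $\bar\tau_{i1}=2/5$. The printed condition holds, since $1/4<11/40$. Yet at $\e=1$, $\dq=\tth=\zero$, the commanded torque has magnitude $(1/8)^{1/3}=1/2>2/5$.

The printed condition becomes correct if the saturation is redefined to have height $\delta$, that is, if each $\sigma^p_\delta$ is replaced by $\sigma^p_{\delta^{1/p}}$. Proposition~\ref{main} also holds under that convention, because its proof never requires the two thresholds in \eqref{OF} to coincide. \fin

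{\it Remark 2}. In free motion, $\dq=\zero$ and $\q_l=\q_r$ after the time \eqref{settle}, so both robots rest at a common position $\q_c$. In \cite{Torres2026}, this point is introduced beforehand and treated as an asymptotically stable equilibrium. That step needs repair, since every nearby common position is an equilibrium too. The question does not arise above, where $\q$ enters only through the uniform bounds \textbf{A2} and \textbf{P3}. \fin

{\it Remark 3}. The proofs in \cite{Torres2026}, though not the propositions, also assert that $\q$ is bounded under \textbf{A1}. We do not use this, and it can fail. For unit masses under \textbf{C1}, the motion $q_l=q_r=\log(1+t)$ is produced by the forces $f_i=\ddot q_i+D_{si}\dot q_i^{\,b}$, whose work never exceeds $D_{si}/b$. \fin

{\it Remark 4}. The proof applies unchanged to positive diagonal gain matrices, with the same $K_s$ for both robots. If $r_1=r_2$, then $a=b=\rho=1$ and the derivation of \eqref{halve} gives $\calH(t+N)\le\calH(t)/2$. In free motion the energy then decays exponentially, at a rate that is uniform over $\calH(0)\le R$. \fin

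\section{Conclusion}

Under the hypotheses of \cite{Torres2026}, the stability theorem for all four controllers follows from the energy balance, two applications of the product rule and a change of scale. In free motion, the time needed to halve the energy is at most a multiple of $\calH^\gamma$ on each sublevel set, and these times have a finite sum. Like the original theorem, the result assumes exact gravity compensation and does not cover communication delays.

\end{document}
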